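# Sharp bias bounds for the rotation axis in the subspheres model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concentric circles fitted to directions on the two-sphere estimate an axis of rotation, but the fit converges to its own population version, which need not have the true axis. We determine how small this bias can be. The errors are isotropic, their size may depend on the true direction, and their tails obey a von Mises–Fisher bound with concentration $\kappa\to\infty$. Fix any $C^2$ loss and a nondegenerate rotation whose angles do not balance around the circle. For radii $r$ outside a nowhere dense set depending on the loss, the worst-case bias decays at an exponential rate strictly slower than $\exp(-2\kappa\sin^2 r)$. Explicit losses attain every smaller exponent. For a single circle of almost any radius, with signal covariance bounded below, the optimal limiting error over all estimators is $\exp\{-(2+o(1))\kappa\}$. In particular, the axis is not identifiable in this model.

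## 1. Introduction

When a body rotates about a fixed axis $c_0$, each direction attached to it moves along a circle
$$[c_0,r]=\{x\in S^2: d(x,c_0)=r\},$$
where $d$ is geodesic distance. Schulz et al. (2015) estimate the axis by fitting concentric circles to $n$ independent observations of $K$ such directions $(X_1,\dots,X_K)$. Given a loss $L$, the fit minimizes the sample version of
$$F(c,\rho)=\sum_{j=1}^K \mathbb E\,L\{d(X_j,c),\rho_j\},\qquad c\in S^2,\ \rho\in[0,\pi]^K. \tag{1}$$

Jung (2016, Theorem 3) gives consistency and asymptotic normality of this fit for four choices of $L$. The limit in that theorem is the minimizer of (1). Inference on the rotation, including Corollary 4 of that paper, requires the axis of this minimizer to be $c_0$. Any discrepancy is a bias that no sample size removes.

We ask how small the bias can be made, first by choosing the loss and then by any method. The errors are isotropic. The length $S_j$ of the $j$th error may depend on the true direction, subject only to
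$$\mathbb P(S_j>a)\le e^{-\kappa(1-\cos a)},\qquad 0\le a\le\pi. \tag{2}$$
This covers von Mises–Fisher errors whose concentration varies between observations but is at least $\kappa$. Let $b_L(\kappa)$ be the largest angle between the true axis and the axis of a minimizer of (1), over all such errors. For one circle our results are as follows, with the terms defined in Section 2.

**Proposition 1.** *Let $K=1$, let the true radius be $r$, and let the signal be nondegenerate.*

*i) For every loss $L$ there is a nowhere dense set $Z_L$ of radii with the following property. If $r\notin Z_L$ and the direction is unbalanced, then $b_L(\kappa)\ge e^{-\gamma\kappa}$ for some $\gamma<2\sin^2 r$ and all large $\kappa$.*

*ii) For every $\epsilon\in(0,\pi/4)$ there is an explicit loss with $b_L(\kappa)=O(e^{-(2\sin^2r-\epsilon)\kappa})$ for all $r\in[2\epsilon,\pi-2\epsilon]$.*

*iii) Consider all signals whose covariance matrix has two eigenvalues at least $\lambda>0$. For almost every $r$ with $\sin^2r\ge2\lambda$, the smallest worst-case error attainable by any estimator of the axis as $n\to\infty$ is $e^{-(2+o(1))\kappa}$.*

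Both exponents have a geometric meaning. In (2), $2\sin^2r=1-\cos2r$ corresponds to an error as long as the diameter of the circle, and $2=1-\cos\pi$ to an error that reaches the antipode. A loss can cancel rare errors of any length short of the diameter, and no loss can go further on an interval of radii. By comparison, the intrinsic, extrinsic and slicing losses of Jung (2016) have worst-case bias of order at least $1/\kappa$ in the setting of part i), unless $r=\pi/2$ (Remark 1).

Bias in circle fitting has mostly been studied in the plane. Berman (1989) computed the large sample bias of least squares fits. Al-Sharadqah and Chernov (2009) constructed a fit whose leading bias term vanishes under homoscedastic normal errors. When the error law is known, the bias can be removed by correcting the score (Stefanski, 1989; Markovsky, Kukush and Van Huffel, 2004). Capitao-Miniconi and Gassiat (2023) estimate a Euclidean sphere consistently under unknown noise that is independent of the signal and has independent coordinates. We know of no earlier lower bound valid for all losses, nor of an optimal rate for errors that depend on the signal.

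The proofs use circular means with centers on a circle, a subject of integral geometry (Agranovsky and Quinto, 1996). Our loss rests on the logarithmic identity that Finch, Haltmeier and Rakesh (2007, Proposition 2.1) use to invert planar circular means. The small denominators in part iii) are of the kind studied by Rubin (2000). We work throughout on $S^2$, the setting of the rotation model.

## 2. Errors and losses for concentric circles

The true directions, or the *signal*, are
$$Y_j=\cos r_j\,c_0+\sin r_j\,u_j,\qquad 0<r_j<\pi,$$
where $u_j$ is a random unit vector in the plane $c_0^\perp$. Given $(Y_j,S_j)$, the observation $X_j$ is uniform on the circle $[Y_j,S_j]$. Nothing else is assumed about the joint law. In particular, the directions may share one rotation angle, as in Jung (2016).

The signal is *nondegenerate* if $\sum_j\operatorname{Cov}(u_j)$ is nonsingular on $c_0^\perp$. For $K=1$ this says that the support of $Y_1$ has at least three points. Direction $j$ is *unbalanced* if $u_j$ is not constant and $\bar u_j=\mathbb Eu_j\neq0$. This holds whenever its angle varies within an interval shorter than $\pi$.

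Write $\bar r=\min(r,\pi-r)$, so that $2\bar r$ is the diameter of $[c,r]$. The angle between two axes is $\angle(c,c')=\arccos|c^\top c'|$. Since $1-\cos a\ge2a^2/\pi^2$, condition (2) gives $\mathbb ES_j^2\le\pi^2/(2\kappa)$. The letter $C$ denotes positive constants that do not depend on $\kappa$.

**Definition 1.** A *loss* is a function $L\in C^2([0,\pi]^2)$ that vanishes on the diagonal, is positive off it, and satisfies
$$L(s,r)=L(\pi-s,\pi-r),\qquad m(r):=\partial_s^2L(r,r)>0\quad(0<r<\pi).$$
The *$L$-fit* is a minimizer of (1), with $(c,\rho)$ and $(-c,\pi-\rho)$ identified.

The symmetry says that $L$ depends on the circle and not on the pole used to name it. A loss does not change with $\kappa$. Table 1 lists three of the losses of Jung (2016). The fourth, the naive extrinsic loss, satisfies Definition 1 after symmetrization.

| Loss | $L(s,r)$ | $\lim_{a\to0}4\beta_r(a)/a^2$ |
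|---|---|---|
| Intrinsic | $(s-r)^2$ | $-2\cot r$ |
| Extrinsic | $2-2\cos(s-r)$ | $-2\cot r$ |
| Slicing | $(\cos s-\cos r)^2$ | $-2\sin2r$ |

*Table 1. Three losses and the leading coefficient of the function $\beta_r$ defined in (6).*

We identify a function $f$ on $[0,\pi]$ with the zonal function $x\mapsto f\{d(x,c)\}$, and call $f$ smooth if the latter is smooth on $S^2$. Its mean over a circle of radius $a$, centered at distance $s$ from $c$, is
$$\tau_af(s)=\frac1\pi\int_0^\pi f\{\arccos(\cos s\cos a+\sin s\sin a\cos\phi)\}\,d\phi=\tau_sf(a). \tag{3}$$
This involves only values of $f$ in $[|s-a|,s+a]$.

Put $\sigma(da)=\frac12\sin a\,da$ and $\chi*f=\int\chi(a)\,\tau_af\,\sigma(da)$. The Legendre polynomials satisfy $\tau_aP_l(\cos\cdot)=P_l(\cos a)P_l(\cos\cdot)$. Hence convolution is commutative, and all the operators $\tau_a$ and $\chi*$ commute. For smooth $f$ one also has Darboux's equation
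$$A_s\,\tau_af(s)=A_a\,\tau_af(s),\qquad A_s=\partial_s^2+\cot s\,\partial_s. \tag{4}$$

We now define the losses of Proposition 1 ii). Fix $\epsilon\in(0,\pi/4)$ and a smooth function $w$ of $\cos b$ that is positive for $b<\epsilon$ and zero for $b\ge\epsilon$. For $\bar r>\epsilon$ set
$$L^\circ(s,r)=\int_0^{|s-r|}\frac{|q|\,w(b)\sin b}{\sqrt{q^2-\sin^2r\sin^2b}}\,db,\qquad q=\cos s-\cos r\cos b. \tag{5}$$
Take a smooth cutoff $\vartheta(r)=\vartheta(\pi-r)\in[0,1]$ that is supported in $(\epsilon,\pi-\epsilon)$ and equals one near $[2\epsilon,\pi-2\epsilon]$. Put
$$L_\epsilon(s,r)=\vartheta(r)L^\circ(s,r)+\{1-\vartheta(r)\}(\cos s-\cos r)^2 .$$

## 3. Main Results

### 3.1 The errors that a loss can cancel

The effect of an error of length $a$ on the gradient of (1) is described by
$$\alpha_r(a)=\partial_s\,\tau_aL(\cdot,r)(s)\big|_{s=r},\qquad \beta_r(a)=\partial_\rho\,\tau_aL(\cdot,\rho)(r)\big|_{\rho=r}. \tag{6}$$
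For $0<s<\pi$, the arccosine in (3) is 1-Lipschitz in $s$, and it is smooth except possibly at $\phi=0,\pi$. By dominated convergence, the first derivatives of $\tau_aL(\cdot,\rho)(s)$ in $s$ and $\rho$ exist, are bounded, and are continuous in $(s,\rho,a)$. Note that $\alpha_r(0)=\beta_r(0)=0$. Let
$$Z_L=\{r\in(0,\pi):\ \alpha_r(a)=\beta_r(a)=0\text{ for all }a<2\bar r\}.$$

**Lemma 2.** *For every loss $L$, the set $Z_L$ is closed in $(0,\pi)$ and nowhere dense.*

**Lemma 3.** *The function $L_\epsilon$ is a loss, and $L_\epsilon\{d(x,c),\rho\}$ is infinitely differentiable in $(x,c,\rho)$. For this loss, $\alpha_r(a)=\beta_r(a)=0$ whenever $\bar r\ge2\epsilon$ and $a\le2\bar r-\epsilon$.*

The proofs are in Section 4. The set $Z_L$ is never empty, because the symmetry of $L$ gives $\pi/2\in Z_L$.

### 3.2 The optimal bias of a fitted axis

**Theorem 4.** *Let $L$ be any loss. Suppose that the signal is nondegenerate, and that some direction $j$ is unbalanced and has $r_j\notin Z_L$.*

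*i) There are $a<2\bar r_j$ and $C>0$ such that, for every small $\eta>0$, some errors with $S_k\in\{0,a\}$ and $\mathbb P(S_k=a)\le\eta$ for all $k$ move the axis of the $L$-fit by at least $C\eta$. Consequently, for large $\kappa$,*
$$b_L(\kappa)\ge Ce^{-\gamma\kappa},\qquad\gamma=1-\cos a<2\sin^2r_j .$$

*ii) Suppose $K=1$ and the error is von Mises–Fisher with constant concentration $\kappa$. Then the $L$-fit $(c_\kappa,\rho_\kappa)$ is unique for large $\kappa$ and, with $c_\kappa^\top c_0\geq0$,*
$$\limsup_{\kappa\to\infty}\kappa^{-1}\log\{d(c_\kappa,c_0)+|\rho_\kappa-r_1|\}>-2\sin^2r_1 .$$

Part ii) shows that the barrier is already present for identically distributed errors. It concerns the whole circle, whereas part i) concerns the axis alone. The next theorem shows that the exponent is sharp.

**Theorem 5.** *Suppose that the signal is nondegenerate and $\bar r_j\ge2\epsilon$ for all $j$. There are $\delta,C>0$ such that, for all errors with $\max_j\mathbb ES_j\le\delta$, the $L_\epsilon$-fit $(c,\rho)$ is unique and, with $c^\top c_0\geq 0$,*
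$$d(c,c_0)+\max_j|\rho_j-r_j|\le C\sum_j\mathbb P(S_j>2\bar r_j-\epsilon).$$
*Consequently $b_{L_\epsilon}(\kappa)=O(\exp\{-(2\min_j\sin^2r_j-\epsilon)\kappa\})$.*

If in addition $S_j\le2\bar r_j-\epsilon$ for all $j$, the fit is exactly the true set of circles. The loss is smooth, and the proof shows that the Hessian of $F$ is nonsingular there. The sample fit is then consistent and asymptotically normal about the true circles (van der Vaart, 1998, Theorems 5.7 and 5.23). Assumption (A1) of Jung (2016), which excludes data near the axis, is not needed.

**Remark 1.** For the losses of Table 1, $b_L(\kappa)\ge C/\kappa$ for large $\kappa$, provided that the signal is nondegenerate and some unbalanced direction has $r_j\ne\pi/2$. This is verified at the end of Section 4.3.

### 3.3 The optimal error over all estimators

Let $K=1$ and fix $0<\lambda<1/2$. A *model* consists of an axis, a radius and a joint law of $(Y,S)$. Let $\mathcal M_\kappa$ be the set of models that satisfy (2) and in which $\operatorname{Cov}(Y)$ has two eigenvalues at least $\lambda$.

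**Theorem 6.** *There is an estimator $\hat c_n$, depending only on $\lambda$, such that the following hold for almost every $r$ with $\sin^2r\ge2\lambda$.*

*i) For all large $\kappa$, there are two models in $\mathcal M_\kappa$ that give the same distribution to $X$ and whose axes are at an angle of at least $\kappa^{-13}e^{-2\kappa}$. In both, $Y$ is uniform on a circle of radius $r$ and the errors have smooth densities. Hence, for every $n$, every estimator errs by at least half this angle with probability at least $1/2$ in one of the two models.*

*ii) For every $\gamma<2$ and all large $\kappa$, every model in $\mathcal M_\kappa$ with radius $r$ satisfies*
$$\limsup_{n\to\infty}\angle(\hat c_n,c_0)\le e^{-\gamma\kappa}\quad\text{almost surely}.$$

Proposition 1 follows from Theorems 4–6.

**Remark 2.** Taking independent copies extends Theorem 6 i) to any number $K$ of independent directions of radius $r$, with the same bound. We do not claim it for directions that share a rotation angle. The estimator in part ii) is a minimum distance estimator in the sense of Wolfowitz (1957), and we make no claim about computing it efficiently.

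## 4. Technical details

### 4.1 Proof of Lemma 2

Closedness follows from the continuity of $\alpha$ and $\beta$. Suppose that $Z_L$ contains an open interval $I$. By symmetry we may assume $I\subset(0,\pi/2)$. Fix $r_*\in I$ and put
$$h_0(a)=\tau_aL(\cdot,r_*)(r_*).$$
This function is continuous, vanishes at $0$, and is positive on $(0,\pi)$. We show that it is constant on $(0,2r_*)$, which is a contradiction.

Take $\epsilon<r_*/4$ so small that $J=(r_*-\epsilon,r_*+\epsilon)\subset I$. Let $\chi$ be a smooth probability density with respect to $\sigma$, supported in $[0,\epsilon]$. Put $f_r=\chi*L(\cdot,r)$ and $T=2r_*-3\epsilon$. For $r\in J$, the functions
$$\partial_s\tau_sf_r\big|_{s=r}=\chi*\alpha_r,\qquad \partial_\rho\tau_rf_\rho\big|_{\rho=r}=\chi*\beta_r$$
vanish on $[0,T)$. Their sum is the derivative of $\tau_rf_r$ in $r$. Therefore, for all $r\in J$,
$$\tau_rf_r=h\ \text{ on }[0,T),\qquad\text{where } h:=\tau_{r_*}f_{r_*}=\chi*h_0 .$$

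Let $U(s,b)=\tau_sh(b)$ and $R=r_*-4\epsilon$. If $r,s\in J$ and $b<R$, then $s+b<T$, so
$$U(s,b)=\tau_s\tau_rf_r(b)=\tau_r\tau_sf_r(b).$$
Differentiating in $s$ at $s=r$ gives $U_s(r,b)=\tau_r(\chi*\alpha_r)(b)=0$. Thus $U_s=0$ on $J\times[0,R)$. By (4), $\partial_b(\sin b\,U_b)=0$ there, so $U_b=0$ there as well.

For $|s-r_*|<R$ consider the energy
$$e(s)=\int_0^{R-|s-r_*|}(U_s^2+U_b^2)\sin b\,db,$$
which vanishes at $s=r_*$. Integration by parts and (4) give, for $\pm(s-r_*)>0$,
$$e'(s)=-2\cot s\int_0^{R-|s-r_*|}U_s^2\sin b\,db\ \mp\ (U_s\mp U_b)^2\sin b\,\Big|_{b=R-|s-r_*|}.$$
Hence $\pm e'\le2|\cot s|\,e$, and Gronwall's inequality gives $e=0$. In particular $h'(s)=U_s(s,0)=0$ on $(4\epsilon,2r_*-4\epsilon)$.

As $\epsilon\to0$, $h$ tends to $h_0$ uniformly. So $h_0$ is constant on $(0,2r_*)$. $\square$

### 4.2 Proof of Lemma 3

We represent $L^\circ$ as a smoothed logarithm of the slicing distance. Let $\Phi_r(s)=\log|\cos s-\cos r|$. The classical integral
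$$\frac1\pi\int_0^\pi\log|\cos\phi-\xi|\,d\phi=-\log2+\operatorname{arccosh}\max(1,|\xi|)$$
gives, for $s,b\in(0,\pi)$,
$$\tau_b\Phi_r(s)=\log\frac{\sin s}2+\log\sin b+G_{s,r}(b), \tag{7}$$
where
$$G_{s,r}(b)=\operatorname{arccosh}\max(1,|\xi|),\qquad\xi=\frac{\cos r-\cos s\cos b}{\sin s\sin b}.$$
Here $G_{s,r}(b)=0$ whenever $|s-r|\le b\le\min(s+r,2\pi-s-r)$.

Put $W(b)=w(b)\sin^2b$ and $\psi=2W'/\sin b$. Then $\psi$ is smooth, is supported in $[0,\epsilon]$, and has $\int\psi\,d\sigma=0$. Let $\bar r>\epsilon$ and $C_0=\int W'(b)\log\sin b\,db$. By (7) and integration by parts,
$$\psi*\Phi_r(s)-C_0=\int_0^\epsilon W'G_{s,r}\,db=-\int_0^{\min(\epsilon,|s-r|)}W\,G_{s,r}'\,db .$$
There is no boundary term at $0$, since $W=O(b^2)$ and $G_{s,r}=O\{\log(1/b)\}$.

With $q$ as in (5), direct computation gives
$$\partial_b\xi=\frac{q}{\sin s\sin^2b},\qquad(\xi^2-1)\sin^2s\sin^2b=q^2-\sin^2r\sin^2b .$$
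If $s>r+b$, then $\xi>1$ and $q<-\sin r\sin b$. If $s<r-b$, then $\xi<-1$ and $q>\sin r\sin b$. In both cases
$$-G_{s,r}'(b)=\frac{|q|}{\sin b\,\sqrt{q^2-\sin^2r\sin^2b}}.$$
Therefore
$$L^\circ(\cdot,r)=\psi*\Phi_r-C_0, \tag{8}$$
and this extends to $s=0,\pi$ by continuity.

*The loss properties.* By (5), $L^\circ$ has the required symmetry, vanishes on the diagonal, and is at least $\int_0^{|s-r|}w(b)\sin b\,db$. This gives positivity off the diagonal and, once smoothness is known, $m(r)>0$.

For smoothness, write $\psi*\Phi_r$ at the point $x$ as
$$\frac12\int_{-1}^1\tilde\psi(x,z)\log|z-\cos r|\,dz,$$
where $\tilde\psi(x,z)$ is the mean of $\psi\{d(x,\cdot)\}$ over the circle $\{y:y^\top c=z\}$. The function $\tilde\psi$ is smooth for $|z|<1$, and its $x$-derivatives are bounded. Split the integral with a cutoff around $z=\cos r$. In the singular part, substitute $z=\cos r+z'$. In the other part, the logarithm is smooth in $r$. This proves smoothness in $(x,r)$, and rotation invariance gives joint smoothness in $(x,c,r)$. All these properties pass to $L_\epsilon$.

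*Cancellation.* By (7), (8) and $\int\psi\,d\sigma=0$,
$$\tau_aL^\circ(\cdot,\rho)(s)=(\psi*\tau_s\Phi_\rho)(a)-C_0=(\psi*\log\sin)(a)-C_0+\int G_{s,\rho}(b)\,\tau_b\psi(a)\,\sigma(db).$$
Only the last term depends on $(s,\rho)$.

Let $a<2\bar r-\epsilon$, and let $(s,\rho)$ be near $(r,r)$. The factor $\tau_b\psi(a)$ vanishes unless $b\le a+\epsilon$, and $a+\epsilon<\min(s+\rho,2\pi-s-\rho)$. So only $b<|s-\rho|$ contributes. There $|\xi|\le C|s-\rho|/b$, so the last term is at most a constant times
$$\int_0^{|s-\rho|}b\log(2C|s-\rho|/b)\,db=O\{(s-\rho)^2\}.$$
Both of its partial derivatives therefore vanish at $(r,r)$. If $\bar r\ge2\epsilon$, then $L_\epsilon(\cdot,\rho)=L^\circ(\cdot,\rho)$ for $\rho$ near $r$, so $\alpha_r(a)=\beta_r(a)=0$. The case $a=2\bar r-\epsilon$ follows by continuity. $\square$

### 4.3 Proof of Theorems 4 and 5

Use the local coordinates $c=\operatorname{Exp}_{c_0}v$ and $\rho_j=r_j+t_j$, with $v\in c_0^\perp$. Then
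$$d(Y_j,c)=r_j-v^\top u_j+O(|v|^2).$$
Conditioning on $(Y_j,S_j)$ gives $F=\sum_j\mathbb E[\tau_{S_j}L(\cdot,\rho_j)\{d(Y_j,c)\}]$. Hence the gradient $\nabla F$ at the origin has components
$$\nabla_vF=-\sum_j\mathbb E\{\alpha_{r_j}(S_j)u_j\},\qquad\partial_{t_j}F=\mathbb E\beta_{r_j}(S_j). \tag{9}$$

Let $F_0$ be (1) for error-free data. Since $L$ and its gradient vanish on the diagonal, the Hessian $H$ of $F_0$ at the origin is the quadratic form
$$\sum_jm(r_j)\,\mathbb E(v^\top u_j+t_j)^2 .$$
For a nondegenerate signal, $H$ and $\Gamma=\sum_jm(r_j)\operatorname{Cov}(u_j)$ are positive definite.

**Lemma 7.** *Fix a loss and a nondegenerate signal. Consider a sequence of error laws with $\max_j\mathbb ES_j\to0$ and $F\to F_0$ in $C^2$ on a neighborhood of the origin. Then the fit is eventually unique, and its coordinates satisfy $(v,t)=-\{H+o(1)\}^{-1}\nabla F$. In particular,*
$$\Gamma v=\sum_j\mathbb E\{\alpha_{r_j}(S_j)u_j+\beta_{r_j}(S_j)\bar u_j\}+o(|\nabla F|). \tag{10}$$

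*Proof.* If $F_0(c,\rho)=0$, then every $c^\top Y_j$ is almost surely constant. Nondegeneracy forces $c=\pm c_0$, so the true circles are the only minimizer of $F_0$.

Since $L$ is Lipschitz, $|F-F_0|\le C\sum_j\mathbb ES_j$ everywhere. Hence all minimizers of $F$ approach the true circles. On a fixed ball about the origin $F$ is eventually strictly convex, which gives uniqueness. Taylor's formula for the gradient gives the expression for $(v,t)$. Eliminating $t$ by means of (9) gives (10). $\square$

*Proof of Theorem 5.* By the smoothness in Lemma 3, $F-F_0$ has local $C^2$ norm at most $C\sum_j\mathbb ES_j$. So Lemma 7 applies to every sequence of errors with $\max_j\mathbb ES_j\to0$. It follows that, for some $\delta>0$, the fit is unique and $|(v,t)|\le2\|H^{-1}\||\nabla F|$ whenever $\max_j\mathbb ES_j\le\delta$. By (9) and Lemma 3,
$$|\nabla F|\le C\sum_j\mathbb P(S_j>2\bar r_j-\epsilon).$$
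The bound on $b_{L_\epsilon}$ follows from (2) and $1-\cos(2\bar r-\epsilon)\ge2\sin^2r-\epsilon$. $\square$

*Proof of Theorem 4 i).* Since $r_j\notin Z_L$, there is $a\in(0,2\bar r_j)$ with $(\alpha_{r_j}(a),\beta_{r_j}(a))\ne(0,0)$. By continuity we may take $a\notin\{r_j,\pi-r_j\}$.

The vector $V=\alpha_{r_j}(a)u_j+\beta_{r_j}(a)\bar u_j$ is not almost surely zero. Indeed, it is nonconstant if $\alpha_{r_j}(a)\neq0$, and otherwise it is a nonzero multiple of $\bar u_j$. Choose a Borel set $D$ with $\mathbb E\{1_D(Y_j)V\}\ne0$. Let $S_j=a$ with conditional probability $\eta1_D(Y_j)$. Let $S_j=0$ otherwise, and let all other errors be zero.

The circles $[Y_j,a]$ stay a fixed distance away from $\pm c_0$. Hence $F-F_0=O(\eta)$ in $C^2$ near the origin, and (10) gives
$$v=\eta\,\Gamma^{-1}\mathbb E\{1_D(Y_j)V\}+o(\eta).$$
These errors satisfy (2) when $\eta=e^{-\kappa(1-\cos a)}$. $\square$

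*Proof of Theorem 4 ii).* We drop the index $j$ and first check the hypothesis of Lemma 7. Use a cutoff in $s$ to write $L=L_1+L_2$, where $L_1$ vanishes near $s=0,\pi$ and $L_2$ vanishes near $s=r$. The function $L_1\{d(x,c),\rho\}$ is $C^2$, so its contribution to $F$ converges to $F_0$ in $C^2$ near the origin.

Let $p_\kappa$ be the error density. Using the reflection that exchanges $Y$ and $c$, the contribution of $L_2$ can be written as
$$\mathbb E\int L_2\{d(x,Y),\rho\}\,p_\kappa\{d(x,c)\}\,dx .$$
For $c$ near $c_0$, the integrand vanishes when $x$ is near $c$. Away from $c$, the density and its derivatives tend to zero uniformly. So this contribution tends to zero in $C^2$, and Lemma 7 applies.

Suppose that the asserted inequality fails. By Lemma 7, (9) and $\bar u\ne0$, both $\mathbb E\alpha_r(S)$ and $\mathbb E\beta_r(S)$ are $O(e^{-\gamma\kappa})$ for every $\gamma<2\sin^2r$. The variable $z=1-\cos S$ has density $\kappa e^{-\kappa z}/(1-e^{-2\kappa})$ on $[0,2]$.

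Let $g(z)$ be either $\alpha_r$ or $\beta_r$, expressed in this variable, and put
$$\Theta(\zeta)=\int_0^\gamma e^{\zeta(\gamma-z)}g(z)\,dz .$$
This entire function of exponential type is bounded on the closed left half-plane. The assumed decay makes it bounded on the positive real axis too. By the Phragmén–Lindelöf theorem in the two right quadrants, $\Theta$ is bounded, hence constant. It tends to zero as $\zeta\to-\infty$, so $g=0$ on $[0,\gamma]$. Letting $\gamma\uparrow2\sin^2r$ gives $r\in Z_L$, a contradiction. $\square$

*Verification of Remark 1.* For $f$ smooth near $r$ we have $\tau_af=f+a^2Af/4+O(a^4)$ near $r$, and the expansion may be differentiated. This gives the last column of Table 1, which is nonzero for $r\ne\pi/2$. The vector $V$ above therefore equals $a^2V_*+O(a^4)$, where $V_*$ is not almost surely zero.

Choose $D$ with $\mathbb E\{1_D(Y_j)V_*\}\neq0$, and take $a=\kappa^{-1/2}$ and $\eta=1/2$. Then (2) holds, and Lemma 7 applies because the errors tend to zero uniformly. Equation (10) gives $|v|\ge C/\kappa$. $\square$

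### 4.4 Proof of Theorem 6

We first bound the denominators that will occur. Write $P_l^{(k)}$ for the $k$th derivative of $P_l$. Its absolute value on $[-1,1]$ is largest at $1$.

**Lemma 8.** *For almost every $r\in(0,\pi)$ and all large $N$,*
$$|P_l^{(k)}(\cos r)|\ge\tfrac12N^{-5}(4N)^{-2k-1}P_l^{(k)}(1)\qquad(0\le k\le l\le N).$$

*Proof.* The case $k=l$ is trivial, and by parity we may take $r\le\pi/2$. For $k<l$, the function $p(t)=P_l^{(k)}(\cos t)/P_l^{(k)}(1)$ solves
$$p''+(2k+1)\cot t\;p'+\Lambda p=0,\qquad\Lambda=(l-k)(l+k+1)\ge2 .$$
Put $Q=p^2+p'^2/\Lambda$. On $(0,\pi/2]$ we have $Q'\ge-(4k+2)\cot t\,Q$, so $Q\sin^{4k+2}t$ is nondecreasing.

Bernstein's inequality gives $|p'|\le N$, so $p\ge1/2$ on $[0,1/(2N)]$. As $\sin\{1/(2N)\}\ge1/(4N)$, it follows that
$$Q\ge e_k^2\ \text{ on }[0,\pi/2],\qquad e_k=\tfrac12(4N)^{-2k-1}.$$
For $N\geq2$, we therefore have $|p'|\ge e_k$ wherever $|p|<N^{-5}e_k$.

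Since $p$ has at most $N$ intervals of monotonicity, the set $\{|p|<N^{-5}e_k\}$ has measure at most $2N^{-4}$ in $[0,\pi/2]$. The union over the at most $N^2$ pairs $(k,l)$ has measure at most $2N^{-2}$. The Borel–Cantelli lemma completes the proof. $\square$

*Proof of Theorem 6 i).* Take $r$ as in Lemma 8, and put
$$N=\lceil4\kappa\rceil,\qquad\eta=\tfrac12e^{-2\kappa},\qquad\delta=\eta N^{-12}.$$
Use polar coordinates about $c_0$, and let $c_1$ be the point with colatitude $\delta$ and longitude $0$. Consider the probability density, with respect to $\sigma$,
$$p(a)=(1-\eta)(N+1)\cos^{2N}(a/2)+\eta=\sum_{l=0}^N(2l+1)\,\hat p_l\,P_l(\cos a),\qquad|\hat p_l|\le1 .$$

In the first model, $Y$ is uniform on $[c_1,r]$ and $S$ is independent of $Y$ with density $p$. Then $X$ has density
$$\sum_{l=0}^N(2l+1)\,\hat p_l\,P_l(\cos r)P_l(x^\top c_1). \tag{11}$$

In the second model, $Y=y_\theta$ is the point of $[c_0,r]$ with uniform longitude $\theta$. Given $\theta$, the length $S$ has density
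$$p_\theta(a)=\sum_{l=0}^N(2l+1)\,\hat p_l\,\mu_l(\theta)P_l(\cos a),$$
where, with $P_l^k(\cos t)=\sin^kt\,P_l^{(k)}(\cos t)$,
$$\mu_l(\theta)=P_l(\cos\delta)+2P_l(\cos r)\sum_{k=1}^l\frac{P_l^k(\cos\delta)}{P_l^k(\cos r)}\cos k\theta .$$

For $x$ with coordinates $(s,\phi)$, the addition theorem reads
$$P_l(x^\top y_\theta)=P_l(\cos s)P_l(\cos r)+2\sum_{k=1}^l\frac{(l-k)!}{(l+k)!}P_l^k(\cos s)P_l^k(\cos r)\cos k(\phi-\theta).$$
Multiply by $\mu_l(\theta)$, average over $\theta$, and apply the same theorem with $c_1$ in place of $y_\theta$. This gives
$$\frac1{2\pi}\int_0^{2\pi}\mu_l(\theta)P_l(x^\top y_\theta)\,d\theta=P_l(\cos r)P_l(x^\top c_1).$$
So $X$ again has density (11).

It remains to check that $p_\theta$ is a density and that (2) holds. Since $\mu_0=1$, $p_\theta$ integrates to one. By Lemma 8, for $k\ge1$ and large $N$,
$$\left|\frac{P_l^k(\cos\delta)}{P_l^k(\cos r)}\right|\le8N^6\left(\frac{16N^2\delta}{\sin r}\right)^k\le(N^9\delta)^k .$$
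Also $|P_l(\cos\delta)-1|\le N\delta$. Hence $|\mu_l-1|\le5N^9\delta$, and for large $N$,
$$|p_\theta-p|\le5(N+1)^2N^9\delta\le\eta .$$

Both $p$ and $p_\theta$ are therefore at least $(1-\eta)(N+1)\cos^{2N}(a/2)$. Writing $z=e^{-\kappa(1-\cos a)}$, we obtain in both models
$$\mathbb P(S>a\mid Y)\le(1-\eta)\cos^{2N+2}(a/2)+\eta\le(1-\eta)z^2+\eta\le z .$$
The last step uses $\eta\le z/(1+z)$.

The nonzero eigenvalues of $\operatorname{Cov}(Y)$ equal $\frac12\sin^2r\ge\lambda$, so both models lie in $\mathcal M_\kappa$. Finally, $\delta\ge\kappa^{-13}e^{-2\kappa}$ for large $\kappa$. The statement about estimators follows from the triangle inequality. $\square$

For part ii) we need estimating functions that cancel all errors except nearly antipodal ones.

**Lemma 9.** *Let $0<T<\pi$. For almost every $r$ there are smooth zonal functions $f,g$ with $f''(r)=g'(r)=1$ and*
$$\tau_ag(r)=0,\qquad\partial_s\tau_af(s)\big|_{s=r}=0\qquad(0\le a\le T).$$

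*Proof.* Let $B(a)=\sum_lb_lP_l(\cos a)$ be smooth and supported in $(T,\pi]$, with $b_0=\int B\,d\sigma=0$. Then $\sum_lb_l=B(0)=0$. Differentiating the Poisson kernel formula
$$\sum_lt^lb_l=\int \frac{(1-t^2)B(a)}{(1-2t\cos a+t^2)^{3/2}}\,\sigma(da)$$
at $t=1$ gives
$$\sum_l l\,b_l=-2\int B(a)(2-2\cos a)^{-3/2}\sigma(da).$$
The weight is not constant on $(T,\pi]$, so we can choose $B$ with $\sum_l l\,b_l\ne0$.

Put $z=\cos r$ and
$$g(s)=\sum_{l\ge1}b_l\frac{P_l(\cos s)}{P_l(z)},\qquad f(s)=\sum_{l\ge1}b_l\frac{P_l(\cos s)}{P_l'(z)} .$$
The $b_l$ decay faster than any power of $l$. By Lemma 8 with $k=0,1$, both series define smooth functions for almost every $r$. They satisfy $\tau_ag(r)=B(a)$ and $\partial_s\tau_af(s)|_{s=r}=-\sin r\,B(a)$, and both vanish for $a\le T$. Moreover,
$$g'(r)=-\sin r\sum_{l\geq1}b_l\frac{P_l'(z)}{P_l(z)},\qquad f''(r)=\sin^2r\sum_{l\geq1}b_l\frac{P_l''(z)}{P_l'(z)} .$$
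It suffices to show that these two sums are nonzero for almost every $z$, since we can then rescale.

By partial fractions, each sum has the form $\mathcal C(z)=\sum_i\nu_i/(z-z_i)$, with $z_i\in(-1,1)$ and $\sum_i|\nu_i|^{1/2}<\infty$. The total mass $\sum_i\nu_i$ is $\sum_l l\,b_l$ for the first sum and $\sum_l(l-1)b_l$ for the second. These are equal and nonzero.

The function $\mathcal C$ is holomorphic in the upper half-plane. It is not identically zero, because $\zeta\,\mathcal C(\zeta)\to\sum_i\nu_i$ as $\zeta\to i\infty$.

Integration over $z\in(-1,1)$ shows that $\sum_i|\nu_i|^{1/2}|z-z_i|^{-1/2}$ is finite almost everywhere. At such $z$ the series $\mathcal C(z)$ converges absolutely, and by dominated convergence it is the nontangential limit of $\mathcal C$.

The Luzin–Privalov theorem states that a holomorphic function on a half-plane with nontangential limit zero on a set of positive measure vanishes identically (Koosis, 1998, Chapter III). Hence $\mathcal C(z)\neq0$ almost everywhere. $\square$

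*Proof of Theorem 6 ii).* Take $r$ for which Lemma 9 holds along a sequence $T\uparrow\pi$, and fix one such $T$.

*Step 1: two models with the same law are close.* Consider two models in $\mathcal M_\kappa$ that give the same law to $X$, with circles $[c_0,r]$ and $[c_1,r_1]$. We claim that, for large $\kappa$,
$$\angle(c_0,c_1)\le Ce^{-\kappa(1-\cos T)}. \tag{12}$$

Let $(Y,S)$ refer to the second model. The first model gives $\mathbb E(X^\top c_0-\cos r)^2\le C/\kappa$. Since $|X-Y|\le S$, we get
$$\lambda\sin^2\angle(c_0,c_1)\le\operatorname{Var}(Y^\top c_0)\le\mathbb E(Y^\top c_0-\cos r)^2\le C/\kappa .$$
After choosing the sign of $c_1$, we may therefore write $c_1=\operatorname{Exp}_{c_0}v$ and $r_1=r+t$, with
$$\Delta:=|(v,t)|=O(\kappa^{-1/2}).$$

Write points of the sphere as $\cos s\,c_0+\sin s\,u$, and define $\Psi=(f'(s)u,\,g(s))$. The first component is minus the gradient of $f\{d(x,c)\}$ in $c$ at $c_0$. So $\Psi$ is smooth, and its mean over the circle $[y,a]$ is $(\partial_s\tau_af(s)\,u,\ \tau_ag(s))$, where now $(s,u)$ are the coordinates of $y$. By Lemma 9 and Taylor's formula, for $s$ near $r$ this mean equals
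$$(s-r)(u,1)+O\{a|s-r|+(s-r)^2+1_{a>T}\}. \tag{13}$$

In the first model the signal has $s=r$, so $|\mathbb E\Psi(X)|\le Ce^{-\kappa(1-\cos T)}$. In the second, the coordinates of $Y$ satisfy $s-r=v^\top u+t+O(\Delta^2)$. Thus (13) gives
$$\mathbb E\Psi(X)=\mathbb E\{(v^\top u+t)(u,1)\}+O\{\Delta\kappa^{-1/2}+e^{-\kappa(1-\cos T)}\}.$$

Since $\operatorname{Cov}(Y)=\sin^2r\operatorname{Cov}(u)+O(\Delta)$, the eigenvalues of $\operatorname{Cov}(u)$ on $c_0^\perp$ are at least $\lambda/2$ for large $\kappa$. The first term on the right therefore has norm at least a fixed multiple of $\Delta$. The two values of $\mathbb E\Psi(X)$ are equal, which proves (12).

*Step 2: the estimator.* Give the laws of $(Y,S)$ the weak topology. Then each $\mathcal M_k$ is compact, these sets decrease with $k$, and the law of $X$ depends continuously on the model.

Let $(\varphi_i)$ be dense in the unit ball of $C(S^2)$. For laws $P,P'$ on $S^2$ put
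$$\varrho(P,P')=\sum_{i\geq1}2^{-i}\left|\int\varphi_i\,dP-\int\varphi_i\,dP'\right|.$$
This metrizes weak convergence. By Hoeffding's inequality and the Borel–Cantelli lemma, the empirical law is almost surely eventually within $\varrho$-distance less than $n^{-1/4}$ of the true law.

Let $\hat k$ be the largest integer $k\le n$ such that some model in $\mathcal M_k$ gives a law at distance less than $n^{-1/4}$ from the empirical law. Let $\hat c_n$ be the axis of the first such model in a fixed countable dense subset of $\mathcal M_{\hat k}$. If there is no such $k$, choose $\hat c_n$ arbitrarily.

Under a true model in $\mathcal M_\kappa$, eventually $\hat k\ge\lfloor\kappa\rfloor$. Every limit point of the selected models then lies in $\mathcal M_{\lfloor\kappa\rfloor}$ and gives the true law to $X$. Applying (12) with $\lfloor\kappa\rfloor$ in place of $\kappa$, and with $T$ such that $1-\cos T>\gamma$, completes the proof. $\square$
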